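# Who Should Get a Share? A Square-Root Law for Shared Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Many joint projects divide their value equally among the contributors who qualify. We determine how much welfare this must cost when the qualification rule is deterministic and sees only the project at hand. For monotone submodular projects, each accessible to at most $n$ players, a simple quota has price of anarchy at most $\sqrt n+2$. No anonymous equal-sharing rule achieves less than $\sqrt n-1$. For continuous monotone thresholds, this lower bound holds even with linear projects and divisible budgets. When $L$ different positive payments are allowed and effort may be indivisible, we find the optimal price of anarchy up to absolute constants for all $n$ and $L$. It is $\Theta(n^{1/(L+1)})$ for fixed $L$.

We then consider the linear $\theta$-equal sharing games of Polevoy, Trajanovski and de Weerdt, in which all $n$ players can join every project. For $\theta>0$ and $h=1+(n-1)\theta$, the worst-case price of anarchy is $\Theta(h+\sqrt{n/h})$ for pure equilibria and $\Theta(h+n/h)$ for arbitrarily accurate approximate mixed equilibria. We also show that exact mixed equilibria need not exist, contrary to a theorem of that paper.

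**Keywords:** Shared effort games; Equal sharing; Contribution threshold; Price of anarchy; Utility design

## 1 Introduction

Co-authors listed alphabetically, partners in a cooperative and employees in a common bonus scheme all receive the same reward for different amounts of work. An organisation that is committed to equal rewards has one decision left: how much must a person do to be counted in? The following example shows that either answer is costly.

**Example 1.** A scientific collaboration has 10,000 members. A paper is worth the number of days invested in it, and its authors share the credit equally. Suppose that 99 members have given a day each, and another member could give 100 days.

If one day earns authorship, her 100 days bring her less than 2 units of credit. She would rather spend them on a solo note worth 2. If one day does not earn authorship next to her hundred, then the other 9,900 members have no reason to give a spare day, and the paper is worth 199 instead of 10,099. Each policy wastes a factor of about 50 on somebody's time.

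We measure such losses by the *price of anarchy* (PoA), the worst ratio of the optimal welfare to the welfare in equilibrium. This ratio is at least 1, and is the reciprocal of the one used in [1].

Bachrach, Syrgkanis and Vojnović [2] show that unrestricted payments achieve a PoA of 2 for submodular projects, and that $n$ rank-dependent payments achieve $O(\log n)$. For equal sharing, their method gives only $n+1$. Polevoy, Trajanovski and de Weerdt [1] pay equally everyone who contributes at least a $\theta$ fraction of the largest contribution. They solve the two-player case, give bounds for more players, and propose studying other thresholds, such as median-based and absolute ones. This leaves open how efficient their mechanism is for many players, and which qualification rule is best. We answer both questions for the worst case.

**Our Contributions.** All rules below are deterministic and local, and $n$ bounds the number of players who can access a project.

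- **For equal sharing,** the best anonymous rule for monotone submodular projects has PoA between $\sqrt n-1$ and $\sqrt n+2$ (Theorem 1). The same holds for the best continuous monotone threshold on linear projects with divisible budgets. The two losses of Example 1 can be made to add up in a single game.
- **For $L$ pay grades,** we find the optimal PoA up to absolute constants, allowing indivisible effort and non-anonymous rules (Theorem 2). A bounded PoA is attainable exactly when $L=\Omega(\log n)$.
- **For the model of [1],** where everybody can access every project, we find the worst-case pure PoA up to absolute constants for every $n$ and every $\theta>0$ (Theorem 3).
- **For mixed strategies in that model,** we give a two-player counterexample to the existence theorem [1, Theorem 9], and find the worst-case PoA of arbitrarily accurate approximate equilibria within a factor of 2 (Theorem 4).

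Section 2 defines the games and Section 3 finds the optimal rules. Sections 4 and 5 treat pure and mixed equilibria of $\theta$-equal sharing. We discuss related work in Section 6 and conclude in Section 7. The longer proofs appear in the appendix.

## 2 Model

There are finitely many players and projects. Project $\omega$ has a *team* of at most $n$ players who may contribute to it. We write their contributions as a vector $z\in\mathbb R_+^n$, with zeros in the empty seats. Player $i$ chooses her contributions $x^i=(x^i_\omega)_\omega$ from a bounded strategy set $S^i$.

The value of a project is given by a nondecreasing function $P:\mathbb R^n_+\to\mathbb R_+$ with $P(0)=0$. We assume that $P$ is submodular:
$$P(z\vee z')+P(z\wedge z')\le P(z)+P(z').$$
This includes the nondecreasing concave functions of the total contribution. We single out three kinds of games.

- In a *linear* game, each project has $P(z)=\alpha\sum_i z_i$, with its own coefficient $\alpha>0$.
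- In a *budget* game, $S^i$ consists of all ways to spread at most $B_i>0$ over the projects accessible to $i$.
- An *open* game is a linear budget game with $n$ players, all of whom belong to every team. These are the games analysed in [1].

**Definition 1.** A *sharing rule* assigns to each $P$ and $z$ payments $\phi_i(z)\ge0$ that sum to $P(z)$, with $\phi_i(z)=0$ whenever $z_i=0$. It has *$L$ grades* if, for each $P$ and $z$, the positive payments take at most $L$ values. An *equal-sharing rule* has one grade. A rule is *anonymous* if permuting the seats permutes the payments.

**Definition 2.** Let $t:\mathbb R_+^n\to\mathbb R_+$ be symmetric, continuous and nondecreasing, with $t(z)\le\max_i z_i$. Assume that the inequality $z_i\ge t(z)$ is preserved when a positive $z_i$ increases. The *threshold rule* $t$ divides the value equally among the contributors with $z_i\ge t(z)$.

Under a threshold rule, a player's payment is nondecreasing in her own contribution. Taking $t(z)=\theta\max_i z_i$ with $\theta\in(0,1]$ gives the *$\theta$-equal sharing* of [1]. Other examples are $\theta$ times the mean or the median of $z$, the $k$th largest entry of $z$, and the absolute threshold $\min\{T,\max_i z_i\}$.

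A player's utility $u^i$ is the sum of her payments. The welfare is $\mathrm{SW}=\sum_i u^i$, and $\mathrm{OPT}$ is its supremum. All functions are assumed measurable.

A distribution over profiles $x$ is a *coarse correlated $\varepsilon$-equilibrium* if
$$\mathbb E\,u^i(y^i,x^{-i})\le(1+\varepsilon)\,\mathbb E\,u^i(x)\qquad\text{for all } i \text{ and } y^i\in S^i .$$
It is a *mixed $\varepsilon$-equilibrium* if it is also a product distribution. We omit $\varepsilon$ when it is zero. The PoA of a rule is the supremum of $\mathrm{OPT}/\mathbb E\,\mathrm{SW}$ over all games and their coarse correlated equilibria. The *pure* PoA takes the supremum over pure Nash equilibria (NE) only.

## 3 Optimal Sharing Rules

Let $\Delta_i(z)=P(z)-P(0,z_{-i})$ be the marginal contribution of $i$. Submodularity gives $\sum_i\Delta_i(z)\le P(z)$. The following lemma is the smoothness argument of [2, 3, 4], with an extra term that accounts for unpaid contributors.

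**Lemma 1.** If a rule always satisfies $\Delta_i(z)\le A\,\phi_i(z)+\delta\,P(0,z_{-i})$, then its PoA is at most $1+A+n\delta$.

*Proof.* For two contribution vectors $x,y$ of one project, monotonicity and submodularity give
$$P(y)\le P(x\vee y)\le P(x)+\sum_i\Delta_i(y_i,x_{-i})\le(1+n\delta)P(x)+A\sum_i\phi_i(y_i,x_{-i}).$$
Sum over the projects, take expectations over an equilibrium $x$, and apply the equilibrium condition to the deviations $y^i$. ∎

### 3.1 Equal Sharing

Let $\tau=1/(2\sqrt n+1)$. The *quota rule* divides the value equally among the contributors with
$$\Delta_i(z)\ge\min\{\tau P(z),\ \max_k\Delta_k(z)\}.$$
It is anonymous. On linear projects it is the threshold rule $t(z)=\min\{\tau\sum_i z_i,\max_i z_i\}$.

**Theorem 1.** For every $n$, the following hold.

1. The quota rule has PoA at most $\sqrt n+2$.
2. Every threshold rule has pure PoA at least $\sqrt n-1$ on linear budget games.
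3. Every anonymous equal-sharing rule has pure PoA at least $\sqrt n-1$ on linear games with at most two strategies per player.

*Proof.* **Part 1.** We may assume $P(z)>0$. Write $\Delta_i(z)=pP(z)$. If $p<\tau$, then
$$\Delta_i(z)\le\frac{\tau}{1-\tau}P(0,z_{-i})=\frac{P(0,z_{-i})}{2\sqrt n}.$$
If $p\ge\tau$, then $i$ is paid, along with at most $(1-p)/\tau$ others. Hence
$$\frac{\Delta_i(z)}{\phi_i(z)}\le\frac{p(1+\tau-p)}{\tau}\le\frac{(1+\tau)^2}{4\tau}\le\frac{\sqrt n}{2}+1 .$$
Lemma 1 gives the bound.

**Part 2.** We may assume $n\ge4$. Put $k=\lfloor\sqrt n\rfloor$ and $K=k-1$. Let $\langle a,y\rangle$ be the vector with first entry $a$, followed by $K$ entries $y$ and then zeros. For $a>0$, define
$$b(a)=\inf\{y\in(0,a]:t\langle a,y\rangle\le y\}.$$
This set contains $a$, so it is nonempty.

Suppose first that $b(a)=0$ for some $a$, and take a small $y>0$ with $t\langle a,y\rangle\le y$. Create a project with coefficient 1 and $K$ *guards*, who have budget $y$ and no other project. One more team member has budget $a$ and a private project with coefficient $1/k$.

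Let the guards contribute everything. They remain paid whatever amount $s$ the last player contributes, so she obtains at most $(Ky+s)/k+(a-s)/k$. Equality holds at $s=y$. This gives an NE with welfare $ky+(a-y)/k$, while $\mathrm{OPT}\ge a$. Letting $y\to0$ shows that the pure PoA is at least $k$.

Now suppose that $b$ is positive everywhere. By continuity,
$$t\langle a,b(a)\rangle\le b(a),\qquad\text{and}\qquad t\langle a,y\rangle>y\ \text{ for }0<y<b(a).\tag{1}$$
Fix $\varepsilon>0$. The ratios of consecutive terms of $1,b(1),b(b(1)),\dots$ lie in $(0,1]$, so they cannot grow by more than $\varepsilon$ at every step. We can therefore choose $a$ so that $w=b(a)$, $g=b(w)$ and $\beta=w/a$ satisfy $g/w\le\beta+\varepsilon$. Put $\gamma=1/(1+K\varepsilon)$.

Arrange *workers*, each with budget $w$, in $n-K$ rows and $K$ columns.

- Each row has a project with coefficient $1/a$. Its team consists of the row's workers, a *head* with budget $a$, and $n-k$ *bystanders* with budget $\gamma w$.
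- Each column has a project with coefficient $\gamma/w$. Its team consists of the column's workers and $K$ guards with budget $g$.

Every team has $n$ players, and only workers belong to two teams. Let heads and guards contribute everything, let workers put everything into their rows, and let bystanders contribute nothing. By (1), each worker receives $(1+K\beta)/k$.

This is an NE. Heads and guards cannot gain by contributing less. A worker or bystander who puts $0<y<w$ into a row faces a threshold of at least $t\langle a,y\rangle>y$, and so is unpaid there. A worker who contributes to her column cannot exclude its guards, again by (1). She therefore gives up her row payment for at most
$$\frac{\gamma(1+Kg/w)}{k}\le\frac{1+K\beta}{k}.$$

Since $K^2\le n-K$, the guards produce at most $\beta+\varepsilon$ per row. The welfare per row is thus at most $1+k\beta+\varepsilon$. If the workers move to the columns and the bystanders contribute, the welfare per row is at least
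$$\gamma\bigl(k+(n-k)\beta\bigr)\ge\gamma(\sqrt n-1)(1+k\beta).$$
The ratio is at least $\gamma(\sqrt n-1)/(1+\varepsilon)$, whatever the value of $\beta$. Let $\varepsilon\to0$.

**Part 3** uses a similar construction, given in Appendix A.1. ∎

The bystanders' indifference is inessential, since each can be given a private project of negligible value. Determinism is essential. Paying everything to one contributor, drawn in proportion to $\Delta_i$, satisfies Lemma 1 in expectation with $A=1$ and $\delta=0$.

**Example 1 (continued).** The quota rule grants authorship for $1/201$ of the total work and guarantees a ratio of 102. No anonymous equal-sharing rule guarantees less than 99.

### 3.2 Several Pay Grades

A collaboration may distinguish authors from acknowledged contributors, and a firm may have a short pay scale. The next theorem measures what each additional grade achieves.

**Theorem 2.** Let $L\ge1$, $\rho=n^{1/(L+1)}$ and $\mu=\min\{L,\,1+\lfloor\ln\rho\rfloor\}$.

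1. Some anonymous rule with $L$ grades has PoA at most $23\rho/\mu$.
2. Every rule with $L$ grades, anonymous or not, has pure PoA at least $\rho/(64\mu)$. This holds on linear games with at most $n$ players in total and at most two strategies per player.

The rule rounds marginal contributions up to a shifted, nearly geometric scale. For the lower bound, we place contributors on more than $L$ scales, so that some of the scales must share a grade. The proof is in Appendix A.2.

**Corollary 1.** For fixed $L$, the optimal PoA over all games is $\Theta(n^{1/(L+1)})$. It stays bounded as $n$ grows if and only if $L=\Omega(\log n)$.

## 4 Pure Nash Equilibrium under $\theta$-Equal Sharing

We now fix $n\ge2$ and $\theta\in(0,1]$, and write
$$h=1+(n-1)\theta .$$
Note that $h\ge n\theta$ and $n/h\le\min\{n,1/\theta\}$. We call the players paid by a project its *members*. The first bound builds on the payment estimate in [1, Theorem 7].

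**Proposition 1.** In a linear game with $\theta$-equal sharing, every coarse correlated $\varepsilon$-equilibrium satisfies
$$\mathrm{OPT}\le\bigl((1+\varepsilon)n/h+h-1\bigr)\,\mathbb E\,\mathrm{SW}.$$

*Proof.* Fix a project with coefficient $\alpha$ and contribution vectors $x,y$. Suppose that $i$ is one of $s$ members at $(y_i,x_{-i})$. The largest contribution is at least $y_i$, and every member contributes at least $\theta y_i$. So $i$ receives at least $\alpha y_i(1+(s-1)\theta)/s\ge\alpha y_ih/n$. If $i$ is not a member, then $y_i\le\theta\sum_{k\ne i}x_k$. Summing over $i$ gives
$$P(y)\le\frac nh\sum_i\phi_i(y_i,x_{-i})+(n-1)\theta P(x).$$
Conclude as in Lemma 1. ∎

Choosing $h=\sqrt n$ gives a PoA of at most $2\sqrt n-1$. By Theorem 1, the mechanism of [1] is then asymptotically within a factor of 2 of the best threshold rule for linear budget games.

In open games, anybody can follow a player who retreats to a poor project. For pure equilibria, this replaces the term $n/h$ by its square root.

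**Theorem 3.** The pure PoA of $\theta$-equal sharing on open games lies between
$$\tfrac16\bigl(h+\sqrt{n/h}\bigr)\qquad\text{and}\qquad 26\bigl(h+\sqrt{n/h}\bigr).$$

*Proof of the lower bound.* As in [1, Theorem 6], take a single project, one player with budget 1, and $n-1$ idle players with budgets just below $\theta$. This shows that the pure PoA is at least $h$. It remains to obtain $\frac15\sqrt{n/h}$, for which we may assume $J=\lfloor\sqrt{n/h}\rfloor\ge5$. We have $J^2\le n$ and $J^2\theta\le1$. Put $b=3\theta/2$.

Create one project with coefficient 1 and $J-1$ projects with coefficient $1/J$. Consider the following profile.

- Each of $J$ large players contributes 1 to a project of her own and $b$ to every other project. This exhausts her budget $1+(J-1)b\le3/2$.
- Each of $J^2-J$ small players contributes her whole budget $b$ to the first project.
- The remaining players have budgets below $\theta$ and are idle.

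Every project pays each of its members $1/J^2$ times its total contribution. A large player cannot exclude anybody, because $b$ is at least $\theta$ times her budget. She thus obtains at most $1/J^2$ times the sum of all contributions, which she already receives.

A small player can afford only one membership, since $b<2\theta$. Switching projects gives her at most $(1+Jb)/(J(J+1))$, which is less than her present $(1+(J^2-1)b)/J^2$. The idle players cannot afford any membership.

The profile is therefore an NE. Its welfare is at most $1+J^2b+3/2\le4$, while $\mathrm{OPT}\ge J$. Finally, $J/4\ge\frac15\sqrt{n/h}$. ∎

The idea of the upper bound is that players who keep substantial spare effort in poor projects must join each other's projects. Each of them then earns in proportion to the total misplaced effort, so the welfare grows quadratically in that effort. The proof is in Appendix A.3.

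**Corollary 2.** On open games, the smallest pure PoA over all $\theta>0$ is $\Theta(n^{1/3})$, and $\theta=n^{-2/3}$ attains this order. For $0<\theta\le1/n$, the pure PoA is $\Theta(\sqrt n)$.

At $\theta=0$, where [1] pays all players, every equilibrium of an open game is optimal [1, Theorem 1]. An arbitrarily small positive threshold thus changes the worst case by a factor of order $\sqrt n$.

## 5 Mixed Nash Equilibrium

Theorem 9 of [1] asserts that every open game with $\theta$-equal sharing has a mixed NE. Its proof checks a semi-continuity condition of Dasgupta and Maskin [5] along directions that raise all of a player's contributions. Those directions are infeasible once her budget is exhausted, and the assertion turns out to be false.

**Proposition 2.** The open game with $\theta=1/2$, budgets 1 and 20, and two projects with coefficients 1 and $0.9$ has no mixed NE.

*Proof.* Suppose there is one, and let $(y_1,y_2)$ be the rich player's contributions. She can secure 20, whereas $y_1\le2$ gives her at most $2+0.9\cdot18+1<20$. Hence $y_1>2$ almost surely, and the poor player can earn nothing from project 1.

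Suppose that $y_2>2$ almost surely. Any such strategy is strictly improved by moving a little effort to project 1 while keeping $y_2>2$. This is a contradiction.

So $y_2\le2$ with positive probability, and the poor player's unique best response is $(0,1)$. Against it, the rich player obtains at most $20.175$ when $y_2\le2$. When $y_2>2$ and she spends everything, she obtains $20.9-0.1y_2$. The supremum $20.7$ is not attained, so she has no best response. ∎

Our upper bounds for coarse correlated equilibria also apply to every finite discretisation of a game, where mixed NE exist. For the continuous games, we consider approximate equilibria.

**Theorem 4.** For every $\varepsilon>0$, the supremum of $\mathrm{OPT}/\mathbb E\,\mathrm{SW}$ over mixed $\varepsilon$-equilibria of open games with $\theta$-equal sharing lies between $\max\{h,n/h\}$ and $(1+\varepsilon)n/h+h-1$.

*Proof.* The upper bound is Proposition 1, and the lower bound $h$ was obtained in Theorem 3. To obtain $n/h$, we may assume $\theta<1$.

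Give every player budget 1. Create one project with coefficient 1 and $m$ projects with coefficient $1/n$. Each player contributes $\theta$ to the first project and $1-\theta$ to one of the others, chosen independently and uniformly. The welfare is $h$, each expected utility is $h/n$, and $\mathrm{OPT}=n$.

A deviator cannot exclude anyone from the first project, so her own effort returns at most $1/n$ per unit everywhere. The others' effort in the first project brings her at most $(n-1)\theta/n$. Elsewhere, she profits from their effort only where she contributes at least $\theta(1-\theta)$. There are at most $1/(\theta(1-\theta))$ such projects, and the others produce less than $(1-\theta)/m$ in each, in expectation. Her utility is therefore at most $h/n+1/(\theta m)$. Take $m$ large. ∎

## 6 Related Work

**Sharing Rules and Efficiency.** The bound of 2 for submodular welfare goes back to Vetta [3], and Roughgarden [4] showed that such arguments extend to coarse correlated equilibria. Bachrach et al. [2] prove a bound of $k+1$ for rules that pay each player at least a $1/k$ fraction of her marginal contribution. A positive threshold violates this condition. Their ranking rule achieves $O(\log n)$ with $n$ grades, and Theorem 2 covers the whole range from one grade to $n$.

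The design of local utilities is studied in [6, 7]. Equal division in models where each player picks a single project appears in [8, 9]. The mechanism of Sections 4 and 5, and the suggestion to compare it with other thresholds, come from [1].

**Equal Pay.** In contract design, a principal who knows the agents' costs chooses whom to pay. For XOS rewards, Feldman et al. [10] show that requiring equal pay costs her a factor of $\Theta(\log n/\log\log n)$. Ding et al. [11] obtain close bounds for submodular rewards. For subadditive rewards the factor is $\Theta(\sqrt n)$ [10, 12]. Our square root has a different cause: it occurs already for linear values, because the rule cannot see the players' alternatives.

Anagnostides et al. [13] divide a fixed budget among agents with private costs. They observe that weak participants can deter a valuable one under an equal split, as our guards do. They also prove an $\Omega(\sqrt n)$ bound for deterministic rules when a single cost can reach the whole budget. That bound applies to unrestricted payments, which in our model achieve a PoA of 2.

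## 7 Conclusions and Future Work

In the worst case, equal sharing costs a factor of $\sqrt n$, up to an additive constant, under the best anonymous deterministic rule. For linear projects, it suffices to require about a $1/(2\sqrt n)$ fraction of the total work. A second pay grade lowers the loss to order $n^{1/3}$, and logarithmically many grades make it constant. For the open games of [1], we have found the order of the worst-case loss for every number of players and every positive threshold.

Three questions remain. Our lower bound for $L\ge2$ uses indivisible effort, and divisible budgets might allow better rules. We do not know whether exact mixed equilibria attain the order of Theorem 4 for every $\theta$. Finally, Proposition 2 leaves open whether every open game has a mixed $\varepsilon$-equilibrium for each $\varepsilon>0$.

## Appendix A Omitted Proofs

### A.1 Proof of Theorem 1, Part 3

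Assume $n\ge4$, and keep the notation $k$, $K$ and $\langle a,y\rangle$. All projects have coefficient 1.

Call $y\in(0,1]$ *diluting* if the first seat receives at most $(1+Ky)/k$ at $\langle1,y\rangle$. By anonymity, 1 is diluting. If $y$ is not diluting, the $K$ contributors of $y$ are unpaid, since otherwise all $k$ contributors would share equally. Declare 0 to be non-diluting. Then some $\beta\in[0,1]$ is a limit of diluting points $g$ and also of non-diluting points $w$. Fix such a pair $g,w$ and a large integer $T$.

A *block* consists of $T$ row projects with one common team: a head, $K-1$ helpers and $n-K$ bystanders. Under their first strategies, these players contribute $1$, $w$ and $0$, respectively, to every row. Let $u_i$ be the resulting utilities, which sum to $T(1+(K-1)w)$.

A bystander's second strategy contributes $w$ to every row. The second strategy of a head or helper $i$ contributes 1 to each of
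$$q_i=\lfloor ku_i/(1+Kg)\rfloor$$
column projects, and nothing to the rows. Take $n-K$ identical blocks. The team of each of $i$'s columns consists of the $n-K$ copies of $i$ and of $K$ guards, whose only strategy is to contribute $g$.

The first strategies form an NE. A deviating bystander is unpaid, and a deviating head or helper obtains at most $q_i(1+Kg)/k\le u_i$.

Put $Q=\sum_iq_i/T$, summing over one block. Per row, the equilibrium welfare is $1+(K-1)w+QKg/(n-K)$, and the optimum is at least $Q+(n-K)w$. As $T\to\infty$ and $g,w\to\beta$,
$$Q\to\frac{k(1+(K-1)\beta)}{1+K\beta}\in[k-k\beta,\,k].$$
Since $kK\le n-K$, the limiting ratio is at least
$$\frac{k+(n-2k+1)\beta}{1+K\beta}\ge\sqrt n-1 .$$
The last step uses $k\ge\sqrt n-1$ and $n-2k+1\ge(\sqrt n-1)^2\ge(\sqrt n-1)K$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** We use the standard device of randomly shifting a logarithmic grid, with smaller shifts near the top. Put $g_l=\min\{l,\mu\}$ for $0\le l\le L$, and define
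$$c_0=0,\qquad c_l=c_{l-1}+\ln\rho+2+\ln(g_l/\mu).$$
We have $\ln\rho+2\ge\mu$, and $s-\ln s$ increases on $[1,\infty)$. Hence $c_l-c_{l-1}\ge g_l\ge g_{l-1}$, so the intervals $[c_l,c_l+g_l]$ have disjoint interiors. Since $\mu!/\mu^\mu\ge e^{-\mu}$ and $\mu\le L$, we also have $c_L\ge L\ln\rho+\mu$. Set $\eta=e^{-c_L}\le\rho^{-L}e^{-\mu}$.

Assume $P(z)>0$ and write $p_i=\Delta_i(z)/P(z)$. If no $p_i$ exceeds $\eta$, share equally among the contributors. Otherwise, only the players with $p_i>\eta$ are paid.

For $\xi\in[0,1]$, let $c_l(\xi)=c_l+\xi g_l$. For a paid player, $s_i=\ln(1/p_i)$ lies in exactly one interval $[c_{l-1}(\xi),c_l(\xi))$. Give her the weight $w_i(\xi)=e^{-c_{l-1}(\xi)}\ge p_i$. The interval has length at most $\ln\rho+3+\ln(g_l/\mu)$, so
$$\frac{w_i(\xi)}{p_i}\le\frac{e^3\rho}{\mu}\,g_l\,e^{s_i-c_l(\xi)} .$$
Integrating and substituting $s=c_l(\xi)$ gives
$$\int_0^1\frac{w_i(\xi)}{p_i}\,d\xi\le\frac{e^3\rho}{\mu}\sum_{l=1}^L\int_{c_l}^{c_l+g_l}e^{s_i-s}\,\mathbf 1[s>s_i]\,ds\le\frac{e^3\rho}{\mu}.$$

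We have $\sum_ip_i\le1$, and the weights are piecewise continuous in $\xi$. So some rational $\xi$ satisfies $\sum_iw_i(\xi)<21\rho/\mu$. Take the first such $\xi$ in a fixed enumeration, and pay in proportion to the weights.

This rule is deterministic and anonymous, and has $L$ grades. It satisfies Lemma 1 with $A=21\rho/\mu$ and $\delta=\eta/(1-\eta)$. The bound follows from $n\delta\le\rho/(e^\mu-1)\le\rho/\mu$ and $1\le\rho/\mu$.

**Lower bound.** Let $R\ge1$ be the pure PoA of the rule on the stated class. We may assume that $R$ is finite and $\rho\ge4$. We claim that, for all integers $\sigma\ge2$ and $D\ge L$, there are positive integers $d_1,\dots,d_L$ with sum $D$ such that
$$R\ge\min\Bigl\{\frac{n}{32D\sigma^{D-1}},\ \frac1{4D}\sum_{r=1}^L\sigma^{d_r-1}\Bigr\}.\tag{2}$$

Suppose that $R$ is below the first term. Consider a project with coefficient 1 and clusters $l=0,\dots,D-1$ of contributors. Cluster $l$ has $\sigma^l$ players, each contributing $p_l=\sigma^{-l}/D$. The total value is 1, and there are at most $n/2$ contributors. Seat them uniformly at random. Call a contributor of $p$ *underpaid* if she receives less than $p/(2R)$.

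Fix a contributor of $p$ and the seats of all the others. Suppose she would be underpaid in $J$ of the remaining seats. Form a game in which the others have no choice, and each of those $J$ seats holds a player who either contributes $p$ or produces $p/(2R)$ in a private project. It is an NE for all of them to work privately. Hence $Jp\le R(1+Jp/(2R))$, that is, $J\le2R/p$.

A contributor of $p$ is therefore underpaid with probability at most $4R/(np)$. By Markov's inequality, the probability that more than half of some cluster is underpaid is at most
$$\sum_l\frac{8R}{np_l}\le\frac{16RD\sigma^{D-1}}n<1 .$$
Fix a seating in which this does not happen.

Let $\pi_l$ be the smallest payment that occurs and is at least $p_l/(2R)$. The sequence $\pi_l$ is nonincreasing and takes at most $L$ values. Split the indices into exactly $L$ nonempty intervals on which it is constant, with lengths $d_1,\dots,d_L$. If the $r$th interval starts at $l$, its last cluster receives at least
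$$\frac{\sigma^{l+d_r-1}}2\cdot\frac{p_l}{2R}=\frac{\sigma^{d_r-1}}{4RD}.$$
The payments sum to 1, which proves (2).

We apply (2) twice.

- Take $D=L+1$ and $\sigma=\lfloor\rho\rfloor$. Some $d_r$ equals 2, so both terms are at least $\rho/(64L)$.
- Take $\sigma=2$ and $D=Ld$, where $d=\lfloor\log_2\rho\rfloor-1$. The first term is at least $2^L\rho/(16Ld)\ge\rho/(8d)$. By convexity, the second is at least $2^d/(8d)\ge\rho/(32d)$.

Since $d\le2(1+\lfloor\ln\rho\rfloor)$, the two estimates give $R\ge\rho/(64\mu)$. ∎

### A.3 Proof of the Upper Bound in Theorem 3

If $\theta>1/4$ or $n\theta^2\ge1$, then $n/h\le4h$ and Proposition 1 suffices. So assume $\theta\le1/4$ and $n\theta^2<1$. Put $\kappa=\max\{\theta,1/n\}\ge h/(2n)$.

Fix a pure NE $x$. Its welfare is positive, since the richest player can secure a positive utility. Scale the coefficients and the efforts so that the largest coefficient is 1 and $\mathrm{SW}(x)=1$. Then $\mathrm{OPT}=\sum_iB_i$.

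For a project $j$ that receives some effort, we use the following notation.

- $X_j$ is its total contribution, $M_j$ its largest contribution, and $n_j$ its number of members.
- $r_j=\alpha_j/n_j$ is its *rate*, and $p_j=r_jX_j$ is its payment per member.
- $\theta M_j$ is its *fee*, and one fixed contributor of $M_j$ is its *leader*.

We write $M(S)$ and $p(S)$ for sums over a set $S$ of projects.

**Lemma 2.** The following hold.

(a) If $x^i_j>\theta M_j$ and $i$ is a member of project $k$, then $r_j\ge r_k$.

(b) Some project with coefficient 1 receives effort. Calling it project 0, we have $M_0\le X_0\le1$ and $r_0\ge1/n$.

(c) A player with zero utility has $B_i<\theta$. Every other player spends her whole budget on projects of which she is a member.

(d) A non-member who deviates to contribute the fee of $j$ obtains at least $p_j/2$ there.

*Proof.* If $x^i_j>\theta M_j$, a small withdrawal by $i$ leaves the members of $j$ unchanged, and costs her $r_j$ per unit. Adding that effort to $k$ returns at least $r_k$ per unit, which proves (a). If (b) failed, a leader would gain by moving a little effort to an empty project with coefficient 1.

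A budget of $\theta$ covers the fee of project 0. A member of a project gains by adding any unused or unrewarded effort to it. This proves (c). In (d), the total contribution rises and the number of members at most doubles. ∎

From now on we ignore projects that receive no effort. For a player $i$ and $a>0$, let $K(i,a)$ be the number of other players who contribute at least $\theta a$ to project 0.

**Lemma 3.** Let $a\ge\theta M_0$ and $K=K(i,a)$.

(a) Adding $a$ to her contribution to project 0 raises $i$'s payment there by at least $a/(K+1)$. If she was not a member, it also rises by at least $\theta\max\{a,M_0\}$.

(b) If $a\le6$, then $1/(K+1)\ge\kappa a/6$.

(c) If $i$ is a member of every project in $S$ and $M(S)\le a$, then $p(S)\le3/(K+1)$.

*Proof.* After the addition, $i$ is one of at most $K+1$ members, and nobody else has been admitted. Her payment is at least the average contribution of the members, hence at least $\theta$ times the new maximum. This proves (a). Part (b) follows from $K+1\le n$, $K\theta a\le1$ and $\theta a\le3/2$.

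For (c), each of the $K$ players can afford all the fees of $S$. Let $S'\subseteq S$ be the projects of which such a player is a member. Her utility is at least $p(S')$, and by Lemma 2(d) also at least $p(S\setminus S')/2$. It is thus at least $p(S)/3$. The same bound holds for $i$, and all utilities sum to 1. ∎

Suppose $i$ leads a set $S$ of projects other than 0, with $a=M(S)\ge\theta$. She does not gain by abandoning them for project 0, so $p(S)\ge a/(K(i,a)+1)$. Parts (c) and (b) of Lemma 3 now give
$$a\le3\qquad\text{and}\qquad p(S)\ge\kappa a^2/6.\tag{3}$$
In particular, $M_j\le3$ for every project.

Given a nonempty family $\mathcal S$ of projects other than 0, choose a weighted median $y$ of the ratios $p_j/M_j$. That is, both
$$\mathcal S^-=\{j\in\mathcal S:p_j\le yM_j\}\quad\text{and}\quad\mathcal S^+=\{j\in\mathcal S:p_j\ge yM_j\}$$
satisfy $M(\mathcal S^\pm)\ge M(\mathcal S)/2$. Let $a_i$ be the sum of $M_j$ over the projects of $\mathcal S^-$ that $i$ leads.

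**Lemma 4.** Suppose $a_i\ge\theta\max_{j\in\mathcal S}M_j$. Then the set $U$ of projects in $\mathcal S^+$ of which $i$ is not a member satisfies $M(U)\le2a_i$.

*Proof.* Otherwise some $U'\subseteq U$ satisfies $2a_i<M(U')\le a_i/\theta$. Indeed, take a single project with $M_j>2a_i$ if there is one. If there is none, add projects until the sum first exceeds $2a_i$. It is then at most $4a_i\le a_i/\theta$.

Player $i$ can abandon the projects she leads in $\mathcal S^-$ and pay the fees of $U'$. She loses at most $ya_i$ and gains at least $yM(U')/2>ya_i$, a contradiction. ∎

We divide the members' effort outside project 0 into three parts: the leaders' contributions, the other members' surplus above the fee, and their fees.

**The leaders' contributions.** Let $\mathcal S$ contain all projects other than 0, and put $A=M(\mathcal S)$. Suppose $A\ge12h$. A player with $a_i\ge3\theta$ has $a_i\le3$ and $y\ge\kappa a_i/6$, by (3). By Lemma 4, her utility is at least
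$$y(A/2-6)\ge\frac{\kappa a_i}6(A/2-6).$$
The $a_i$ of these players sum to at least $A/2-3h$. Summing their utilities gives $1\ge\frac\kappa6(A/2-6h)^2$. In all cases, therefore,
$$A\le12h+2\sqrt{6/\kappa}.\tag{4}$$

**The surplus.** Let $F_i$ be the sum of $x^i_j-\theta M_j$ over the projects $j\ne0$ in which $i$ is a member but not the leader. By Lemma 2(a), all projects in which she has a positive surplus have the same rate $\lambda_i$. Withdrawing surplus changes no membership, so it costs exactly $\lambda_i$ per unit.

Let $F_i\ge\theta$ and $K=K(i,F_i)$. Lemma 3(a) gives $\lambda_i\ge1/(K+1)$. Since all $M_j\le3$, some set $S$ of her surplus projects satisfies $F_i-3\le M(S)\le F_i$. Then $p(S)\ge(F_i-3)/(K+1)$, so $F_i\le6$ by Lemma 3(c). Lemma 3(b) now gives $\lambda_i\ge\kappa F_i/6$.

Players with $F_i<3\theta$ hold a total surplus of at most $3h$. Players with $\lambda_i\ge1/(2h)$ hold at most $2h$, since $u^i\ge\lambda_iF_i$. Let $H$ be the set of the remaining players.

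Each $i\in H$ is a member of every project $k$ with $r_k\ge1/n$. Otherwise she could pay its fee $\theta M_k\le3\theta$ out of her surplus. She would lose $\lambda_i\theta M_k<M_k/(2n)$ and gain at least $p_k/2\ge M_k/(2n)$.

In particular, she is a member of project 0, so $\lambda_i\ge1/n$ by Lemma 2(a). It follows that every player in $H$ is a member wherever any player in $H$ has a positive surplus. Each of them thus has utility at least $\sum_{i\in H}\lambda_iF_i$. By Cauchy–Schwarz,
$$1\ge|H|\sum_{i\in H}\frac{\kappa F_i^2}6\ge\frac\kappa6\Bigl(\sum_{i\in H}F_i\Bigr)^2 .$$
Therefore
$$\sum_iF_i\le5h+\sqrt{6/\kappa}.\tag{5}$$

**The fees.** We bound $\sum_{j\ne0}\theta n_jM_j$. Projects with $r_j\ge1/n$ account for at most $n\theta\sum_j\alpha_jM_j\le h$. Projects with $p_j\ge\theta M_j/2$ account for at most $2\sum_jn_jp_j=2$. Let $Z$ be the set of the remaining projects. We show that $M(Z)\le4$.

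Let $i$ lead some $j\in Z$. Since $r_j<1/n\le r_0$, she is not a member of project 0, by Lemma 2(a). If $M_j\ge\theta M_0$, moving this effort to project 0 would give her at least $\theta M_j>p_j$. Hence $M_j<\theta M_0\le\theta$ for all $j\in Z$.

Her total contribution to $Z$ is also below $\theta M_0$. Otherwise she could abandon some projects of $Z$ that hold an amount $a\in[\theta M_0,2\theta M_0)$ of her effort. Each of these pays her less than half of her contribution, so she would lose less than $\theta M_0$. By Lemma 3(a), she would gain at least $\theta M_0$ in project 0.

Consequently, the $M_j$ sum to less than $\theta$ over the projects of $Z$ that she leads, and to less than 1 over those of which she is a member.

Suppose $M(Z)>4$, and take $\mathcal S=Z$. Some leader has $a_i>2/n>\theta^2>\theta\max_{j\in Z}M_j$. Lemma 4 then gives $M(\mathcal S^+)<1+2\theta<2$, contradicting $M(\mathcal S^+)\ge M(Z)/2$. So $M(Z)\le4$, and
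$$\sum_{j\ne0}\theta n_jM_j\le h+2+4n\theta\le5h+2.\tag{6}$$

Finally, players with zero utility hold at most $n\theta\le h$ in total, and project 0 receives at most 1. By Lemma 2(c), all other effort is counted in (4), (5) and (6). Hence
$$\mathrm{OPT}\le23h+3+3\sqrt{6/\kappa}\le26h+3\sqrt{12n/h}\le26\bigl(h+\sqrt{n/h}\bigr).\qquad∎$$
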